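# The Price of Continuity in Explaining Hierarchical Multi-Criteria Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended Shapley value of Labreuche and Fossier explains a comparison made by a hierarchical decision model, using a number of model evaluations exponential in the depth of the tree of criteria. We ask how much of this cost remains when additivity is weakened to continuity, or dropped, and their five other axioms are kept. We count worst-case evaluations by exact, deterministic, adaptive algorithms.

Without continuity, $2n$ evaluations explain all $n$ criteria of a binary tree. With continuity, we determine the optimal cost on every tree, up to a factor depending only on the largest arity. One criterion at depth $t$ of a binary tree needs at least $2^t$ evaluations, even for monotone models, so the extended Shapley value is optimal there within a factor 2. For the whole explanation it is not optimal. On a balanced binary tree with arbitrary aggregation functions, it needs $\Theta(n^2)$ evaluations, whereas the best continuous index needs $\Theta(n\log n)$.

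## 1 Introduction

A decision aiding system that prefers one alternative to another is expected to say why. When the criteria form a tree, Labreuche and Fossier [2018] answer with an *influence index*, which divides the difference of scores among the nodes. Their six axioms single out an index $I^{\mathrm{EOw}}$ that extends the values of Shapley [1953] and Owen [1977]. Its cost grows quickly with the depth, as a variant of their maritime example shows.

**Example 1** *The priority of a ship depends on its current speed (criterion 1), its maximum speed (criterion 2) and its proximity to the shore (criterion 3). Criteria 1 and 2 form a node "kinematics", which is aggregated with criterion 3. Suppose that further criteria are added one by one, each being aggregated with the previous overall score. The tree becomes a comb with $n$ leaves, and $I_1^{\mathrm{EOw}}$ requires $2^n$ evaluations of the model.* ■

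Five of the six axioms can be justified directly to a user. The sixth, additivity, is motivated by Labreuche and Fossier on two grounds: it can simplify computations, and it makes the explanation continuous in the model. Since continuity is the property that the user sees, three questions arise.

**Q1 (No continuity):** How cheap can an index satisfying the five other axioms be?

**Q2 (One criterion):** What must a *continuous* such index pay for the influence of one criterion?

**Q3 (Whole explanation):** What must it pay for the influences of all nodes?

Our answers are as follows.

- There is an index satisfying the five axioms whose cost is linear in $n$ for bounded arity (Sect. 5.1).
- For continuous indices and bounded arity, the optimal cost of one criterion is of the order of the product of the arities above it. The lower bound holds on monotone models (Sect. 5.2 and 6.2).
- For continuous indices, bounded arity and arbitrary aggregation functions, we also find the order of the optimal cost of the whole explanation. On binary trees it is $\sum_u 2^{\mathrm{height}(u)}$, against $\sum_u 2^{\mathrm{depth}(u)}$ for $I^{\mathrm{EOw}}$ (Sect. 5.2 and 6.3).
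- If one criterion is computed with fewer evaluations than roughly the square root of the continuous optimum, an arbitrarily small change of the model can move its share of its parent's influence from 0 to one half (Sect. 6.4).

## 2 Model and Notations

### 2.1 Hierarchical Models

The criteria $N=\{1,\dots,n\}$ are the leaves of a rooted tree $T$. Each aggregation node $u$ has a set $\mathrm{Ch}(u)$ of $k_u\ge2$ children, and $k$ is the largest arity. We write $L(u)$ for the leaves at or below $u$, and $L(R)=\bigcup_{c\in R}L(c)$.

A model $U$ applies a utility function $u_i$ at each leaf $i$ and an aggregation function at every other node. The comparison of two alternatives $x,y$ defines the game
$$v(S)=U(y_S,x_{-S}),\qquad S\subseteq N,$$
where the attributes in $S$ are taken from $y$ and the others from $x$. *Pruning* a node $u$ turns it into a leaf whose two values are its scores at $x$ and at $y$. In the game of the pruned model, the criteria of $L(u)$ switch together.

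Our lower bounds use *link models* $U=\varphi(\sum_i\omega_iu_i)$, where $\omega_i\ge0$, $u_i\in[0,1]$, $u_i(x_i)=0$, $u_i(y_i)=1$, and $\varphi$ is continuous and piecewise linear. Such a model can be written on any tree, with weighted sums at all nodes and $\varphi$ applied at the root. It is *monotone* if $\varphi$ is nondecreasing.

### 2.2 Contexts and Local Games

The nodes *hanging off* $u$ are the siblings of $u$ and the siblings of its ancestors. A *context* of $u$ is a union of sets $L(c)$ over some nodes $c$ hanging off $u$. The *gain* of $u$ in a context $X$ is
$$\gamma(u,X)=v(X\cup L(u))-v(X).$$
The *local game* of an aggregation node $u$ in context $X$ is
$$w_X(R)=v(X\cup L(R)),\qquad R\subseteq\mathrm{Ch}(u).$$
For a child $c\notin R$, the set $X\cup L(R)$ is a context of $c$, with gain $w_X(R\cup\{c\})-w_X(R)$.

### 2.3 Cost

An *evaluation* returns $v(S)$ for one set $S$. An algorithm knows $T$, chooses each evaluation deterministically from the previous answers, and must output exact influences. Its *cost* is its worst-case number of evaluations. All other computations are free.

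Let $k_1,\dots,k_t$ be the arities of the strict ancestors of a leaf $i$, from the root down. Labreuche and Fossier compute $I_i^{\mathrm{EOw}}$ at cost $C(i,T)=2\prod_{l=1}^t2^{k_l-1}$. Our bounds involve two other quantities:
$$m(i)=k_1\cdots k_{t-1},\qquad W(T)=\sum_{u\text{ aggregation node}}M(u),$$
where $M=1$ at the leaves and $M(u)=k_u\max_{c\in\mathrm{Ch}(u)}M(c)$. On a binary tree, $m(i)=2^{t-1}=C(i,T)/4$ and $M(u)=2^{\mathrm{height}(u)}$.

## 3 Related Works

The index $I^{\mathrm{EOw}}$ is the value of Winter [1989] for levels structures, applied to $v$. Besner [2020] studies the running time of this value and of related ones, and Labreuche [2022] accelerates it for hierarchical Choquet integrals. Uribarri and Matakos [2026] give lower bounds for exact Shapley values in terms of the order of the interactions. These works concern particular additive values. Our lower bounds apply to every continuous index satisfying the remaining axioms, and we know of no earlier bound of this kind on a hierarchy.

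**Propagation rules.** DeepSHAP [Chen *et al.*, 2022] is fast because it rescales local attributions from the top of a model downwards, and our first index borrows this idea. Rescaling by intermediate scores can, however, credit a null attribute. For $\min(0.6,\max(0.4,\,0.6u_1+0.4u_2))$ between $(0,0)$ and $(1,1)$, attribute 2 is null but receives 40% of the difference. We therefore rescale by gains of the overall model.

**Topological lower bounds.** Kahn *et al.* [1984] showed that a simplicial complex is contractible if membership in it can be decided without reading every bit. Lemma 3 below adapts their idea to real inputs, with closedness in place of monotonicity. Yao [1997] bounds the depth of algebraic decision trees by Betti numbers. For vector recovery, Krieg *et al.* [2024] obtain an exponential gain from adaptivity, with an algorithm that cannot be continuous.

## 4 Axiomatic Properties

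An index assigns a number $I_u$ to every node, for a model on $T$ and for each of its prunings. We keep five axioms of Labreuche and Fossier [2018], each required on all pruned trees.

> **Restricted Values (RV):** $I$ depends only on the tree and on the game $v$.
>
> **Null Attribute (NA):** If a leaf $i$ satisfies $v(S\cup\{i\})=v(S)$ for all $S$, then $I_i=0$.
>
> **Restricted Equal Treatment (RET):** If two leaves $i,j$ with the same parent satisfy $v(S\cup\{i\})=v(S\cup\{j\})$ for all $S$ containing neither, then $I_i=I_j$.
>
> **Generalized Efficiency (GE):** The root has influence $U(y)-U(x)$, and $I_u=\sum_{c\in\mathrm{Ch}(u)}I_c$ at every aggregation node.
>
> **Consistency with Restricted Tree (CRT):** If two distinct nodes are such that neither is below the other, pruning one does not change the influence of the other.

Additivity is replaced by the next property, which $I^{\mathrm{EOw}}$ satisfies.

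> **Continuity (CO):** For fixed $T,x,y$, the index is continuous under uniform convergence of $U$.

**Lemma 1** *Under **GE** and **CRT**, pruning changes the influence of no remaining node.*

*Proof.* Prune a node $j$. Axiom **CRT** covers every remaining node $u$ other than $j$ and its ancestors. For those, **GE** shows that $I_u$ equals $U(y)-U(x)$ minus the influences of the nodes hanging off $u$, and **CRT** applies to each of these nodes. ■

The axioms no longer determine the index, but they still force some of its values.

**Lemma 2** *Assume **NA**, **RET**, **GE** and **CRT**, and let $U(y)-U(x)=1$. Let $a$ be a leaf with parent $p$, and let $b$ be a sibling of $a$. Suppose that all local games at strict ancestors of $p$ depend only on $|R|$, and that all local games at $p$ depend only on $R\cap\{a,b\}$. Then $I_p=1/m(a)$, and:*

1. *if $a$ has zero gain in all its contexts, then $I_a=0$;*
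2. *if $w_X(\{a\})=w_X(\{b\})$ for all contexts $X$ of $p$, then $I_a=1/(2m(a))$.*

*Proof.* Let $u$ be $p$ or an ancestor of $p$. By Lemma 1, we may prune the children of $u$ and all nodes hanging off $u$. The resulting game consists exactly of the local games at $u$.

If $u\ne p$, then **RET** and **GE** give $I_u/k_u$ to each child of $u$. Hence $I_p=1/m(a)$. If $u=p$, then **NA** gives zero to the children other than $a$ and $b$. The first claim follows from **NA**, and the second from **RET** and **GE**. ■

## 5 Two Non-Additive Influence Indices

Both indices are built from the root down and are defined for all games. Children, contexts and all other finite lists are ordered once and for all, and pruned trees inherit these orders.

In both constructions, $I_c$ depends only on the local games at the strict ancestors of $c$. Pruning a node that is neither above nor below $c$ leaves these games unchanged. Hence **RV** and **CRT** hold.

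### 5.1 An Index of Linear Cost

We keep a single context $X_u$ and a multiplier $\kappa_u\ge0$ at each node, so that
$$I^{\mathrm{lin}}_u=\kappa_u\,\gamma(u,X_u).\tag{1}$$
The root has $X_u=\varnothing$ and $\kappa_u=1$.

Let $c$ be a child of $u$. Let $\mu(R)$ be its marginal contribution to $R$ in the local game $w_{X_u}$, and let $\phi_c$ be its Shapley value in that game. We set $I^{\mathrm{lin}}_c=\kappa_u\phi_c$ and $X_c=X_u\cup L(R)$, with the following choices.

- If $\phi_c\neq0$, take the first $R$ maximizing $\mu(R)/\phi_c$, and set $\kappa_c=\kappa_u\phi_c/\mu(R)$. The maximum is at least 1, because $\phi_c$ is an average of the $\mu(R)$.
- If $\phi_c=0$, take $R=\varnothing$. Set $\kappa_c=\kappa_u$ if $\mu(\varnothing)=0$, and $\kappa_c=0$ otherwise.

In both cases (1) holds at $c$.

**Theorem 1** *The index $I^{\mathrm{lin}}$ satisfies **RV**, **NA**, **RET**, **GE** and **CRT**. All influences can be computed with $2+\sum_u(2^{k_u}-2)$ evaluations, the sum being over the aggregation nodes. This is $2n$ on a binary tree. For one leaf, only its strict ancestors count in the sum.*

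*Proof.* By (1), axioms **NA**, **RET** and **GE** follow from the null player, symmetry and efficiency properties of the Shapley value. Each aggregation node needs one local game. Its values on $\varnothing$ and $\mathrm{Ch}(u)$ are known from the parent, or from two initial evaluations at the root. ■

This index agrees with $I^{\mathrm{EOw}}$ in the three cases where Labreuche and Fossier give closed forms.

- On a flat tree, it is the Shapley value.
- For weighted sums, all multipliers equal 1, so $I^{\mathrm{lin}}_i=v(\{i\})-v(\varnothing)$.
- For 2-additive Choquet integrals and the two extreme alternatives, it is their product of mean importances. Indeed, a Choquet integral is affine in one argument when the others lie in $\{0,1\}$, so each local game is an affine function of the capacity at its node.

It is not continuous, however.

**Example 2 (Ex. 1 cont.)** *Take $U=\varphi(u_1/3+2u_2/3+u_3)$, where $\varphi(0)=0$, $\varphi=g\in(0,1)$ on $[1/3,4/3]$, and $\varphi=1$ on $[5/3,2]$. Then $I_1^{\mathrm{EOw}}=g/4$. In contrast, $I_1^{\mathrm{lin}}=0$ for $g<1/2$ and $I_1^{\mathrm{lin}}=1/4$ for $g>1/2$.* ■

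### 5.2 A Continuous Index

To avoid such jumps, we keep a probability distribution on contexts. The difficulty is to keep its support small. We do so by dividing the contexts of a node among its children, rather than passing all of them to every child.

We use the north-west corner rule of transportation theory. To *cut* a list of masses in proportions $\lambda_1,\dots,\lambda_s$, lay the masses end to end and divide the resulting segment into consecutive parts with these proportions. The pieces depend continuously on the masses and the proportions. If $s'$ proportions are nonzero, cutting adds at most $s'-1$ to the number of nonzero masses.

Each node $u$ with $I_u^{\mathrm{cont}}\ne0$ carries a distribution $P_u$ on its contexts of nonzero gain. The root has influence $U(y)-U(x)$ and the single context $\varnothing$. If $I_u^{\mathrm{cont}}=0$, all nodes below $u$ receive zero. Otherwise, name the children $1,\dots,k_u$, write $[j]=\{1,\dots,j\}$, and proceed in four steps.

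**Step 1 (Measure asymmetry).** With $\tau$ the transposition of $c$ and $c'$, let
$$d(c,c')=\sum_XP_u(X)\max_R|w_X(R)-w_X(\tau R)|.$$
For $\theta\in[0,1]$, let $\mathcal P_\theta$ be the partition of the children into the connected components of the graph $\{d\le\theta\}$. For each partition $\mathcal P$, let $\lambda_{\mathcal P}$ be the length of $\{\theta:\mathcal P_\theta=\mathcal P\}$. These numbers are continuous in $d$. At most $k_u$ of them are nonzero, since $\mathcal P_\theta$ coarsens as $\theta$ grows.

**Step 2 (Form items).** Cut $P_u$ in the proportions $\lambda_{\mathcal P}$, obtaining masses $P(X,\mathcal P)$. For $j\in[k_u]$, give the *item* $(X,\mathcal P,j)$ the mass
$$P(X,\mathcal P)\,\big|w_X([j])-w_X([j-1])\big|.$$

**Step 3 (Distribute them).** For each $\mathcal P$ and each block $B\in\mathcal P$, cut the list of items $(X,\mathcal P,j)$ with $j\in B$ into $|B|$ equal parts, one for each member of $B$. When child $c$ receives a piece of $(X,\mathcal P,j)$, attach that piece to the context
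$$X'=\begin{cases}X\cup L([j-1])&\text{if }c\ge j,\\ X\cup L([j]\setminus\{c\})&\text{if }c<j,\end{cases}\tag{2}$$
and multiply its mass by $|\gamma(c,X')|$. This defines a measure $\nu_c$ on the contexts of $c$ of nonzero gain. Let $\sigma_c$ be its total mass.

**Step 4 (Share the influence).** Set
$$e_c=\min_{c'}\big(\sigma_{c'}+d(c,c')\big),\qquad I^{\mathrm{cont}}_c=I^{\mathrm{cont}}_u\,\frac{e_c}{\sum_{c'}e_{c'}}.$$
Note that $0\le e_c\le\sigma_c$. If $e_c>0$, set $P_c=\nu_c/\sigma_c$.

**Theorem 2** *The index $I^{\mathrm{cont}}$ is well defined and satisfies **RV**, **NA**, **RET**, **GE**, **CRT** and **CO**. The influence of a leaf $i$ can be computed with at most $2^{k+1}m(i)$ evaluations, and all influences with at most $(2k+1)2^kW(T)$.*

*Proof.* **The denominator is positive.** We have $d(c,c')=0$ exactly when the transposition of $c$ and $c'$ preserves $w_X$ for every $X$ in the support of $P_u$. This is an equivalence relation. Its classes form $\mathcal P_0$, and $\lambda_{\mathcal P_0}>0$.

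Take $X$ with $P(X,\mathcal P_0)>0$. Since $\gamma(u,X)\ne0$, some item $(X,\mathcal P_0,j)$ has positive mass. Let $B$ be the class of $j$. Every $c\in B$ then receives a positive piece of some item $(\tilde X,\mathcal P_0,\tilde\jmath)$ with $\tilde\jmath\in B$. Since $c$ and $\tilde\jmath$ are symmetric in $w_{\tilde X}$, the gain of $c$ in the context (2) equals $w_{\tilde X}([\tilde\jmath])-w_{\tilde X}([\tilde\jmath-1])$, which is nonzero. Thus $\sigma_c>0$ for all $c\in B$. As $d(c,c')>0$ for $c\in B$ and $c'\notin B$, we get $e_c>0$ on $B$.

**Axioms.** **GE** holds by construction. A null leaf has $\sigma_c=0$, which gives **NA**. Two symmetric leaves satisfy $d(c,\cdot)=d(c',\cdot)$, hence $e_c=e_{c'}$, which gives **RET**.

For **CO**, assume inductively that $I^{\mathrm{cont}}_u$ is continuous in $v$, and that $P_u$ is continuous on the open set $\{I_u^{\mathrm{cont}}\neq0\}$. On that set, $\nu_c$ and $I_c^{\mathrm{cont}}$ are continuous, and so is $P_c$ wherever $I_c^{\mathrm{cont}}\ne0$. At the other games, continuity of $I_c^{\mathrm{cont}}$ follows from $|I^{\mathrm{cont}}_c|\le|I^{\mathrm{cont}}_u|$.

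**One leaf.** Let $r_u$ be the size of the support of $P_u$, with $r_u=0$ if $I_u^{\mathrm{cont}}=0$. Node $u$ needs at most $(2^{k_u}-2)r_u$ new evaluations. By (2), $r_c\le k_ur_u$. So leaf $i$ costs at most
$$2+\sum_{l=1}^t(2^{k_l}-2)\,k_1\cdots k_{l-1}\le2^{k+1}m(i).\tag{3}$$

**All nodes.** Step 2 creates at most $k_u(r_u+k_u-1)$ items of positive mass. Step 3 adds at most $k_u-1$ pieces for each of at most $k_u$ partitions. Therefore
$$\sum_{c\in\mathrm{Ch}(u)}r_c\le k_ur_u+2k_u(k_u-1).\tag{4}$$
Let $\bar r(u)$ and $\bar M(u)$ be the sums of $r$ and of $M$ over the aggregation nodes at or below $u$. We claim that
$$\bar r(u)\le r_u(M(u)-1)+2k\bar M(u).$$
Both sides vanish at a leaf. At an aggregation node, induction and (4) give
$$\bar r(u)\le r_u+\Big(\frac{M(u)}{k_u}-1\Big)\big(k_ur_u+2k_u(k_u-1)\big)+2k\sum_c\bar M(c),$$
and the claim follows because $2\le k_u\le k$. At the root we obtain $\bar r\le(2k+1)W(T)$. The total cost is at most $2+(2^k-2)\bar r\le(2k+1)2^kW(T)$. ■

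The purpose of $I^{\mathrm{cont}}$ is to locate the optimal cost. As an explanation it is coarser than $I^{\mathrm{EOw}}$, since no criterion ever receives a sign opposite to that of $U(y)-U(x)$.

## 6 Computational Complexity Analysis

We now show that, for bounded arity, both bounds of Theorem 2 have the optimal order.

### 6.1 A Topological Lemma

Let $D$ be a compact convex polytope in a coordinate space. Some coordinates are grouped into disjoint *pairs* $(\alpha,\beta)$, with $\alpha\le\beta$ on $D$. We assume that every pair can be *closed*: replacing either of its coordinates by the other keeps a point in $D$.

The pairs are partitioned into classes $(\pi,j)$, where $\pi$ ranges over a finite set and $1\le j\le m_\pi$. Let $\Gamma_{\pi,j}$ be the sum of $\beta-\alpha$ over the class $(\pi,j)$. Let $\Delta=\prod_\pi\Delta_\pi$, where $\Delta_\pi$ is the simplex of probability vectors $(g_{\pi,j})_{j\le m_\pi}$.

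**Lemma 3** *Let $Z\subseteq D$ be closed, and assume that:*

*(a) $\sum_j\Gamma_{\pi,j}>0$ on $Z$, for every $\pi$;*

*(b) there is a continuous map $\iota:\Delta\to Z$ such that $\Gamma_{\pi,j}(\iota(g))=0$ whenever $g_{\pi,j}=0$.*

*Then every adaptive algorithm deciding whether a point of $D$ lies in $Z$ reads at least $2\sum_\pi m_\pi$ coordinates on some input.*

*Proof.* We use the Čech cohomology $H^*$ of compact pairs, with rational coefficients. It is homotopy invariant, has Mayer–Vietoris sequences for closed covers, and turns decreasing intersections into direct limits [Eilenberg and Steenrod, 1952]. Let $F$ be the set of points of $D$ at which some $\Gamma_{\pi,j}$ vanishes. For compact $K\subseteq D$, write $h(K)=H^*(K,K\cap F)$.

**First, $h(Z)\neq0$.** By (a), the formula $\rho_{\pi,j}=\Gamma_{\pi,j}/\sum_{j'}\Gamma_{\pi,j'}$ defines a continuous map on $Z$. Let $\partial\Delta$ be the set where some $g_{\pi,j}$ vanishes. We have maps of pairs
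$$(\Delta,\partial\Delta)\xrightarrow{\ \iota\ }(Z,Z\cap F)\xrightarrow{\ \rho\ }(\Delta,\partial\Delta).$$
By (b), the composite sends each face of $\Delta$ into itself. The straight-line homotopy therefore joins it to the identity through maps of pairs. Since $H^{\dim\Delta}(\Delta,\partial\Delta)\ne0$, we get $h(Z)\ne0$.

**Second, vanishing passes from fibres to the whole set.** Let $f:K\to\mathbb R$ be continuous, with $h(f^{-1}(s))=0$ for all $s$. We show that $h(K)=0$. For $s_0<s<s_1$, Mayer–Vietoris shows that restriction is an isomorphism
$$h(f^{-1}[s_0,s_1])\cong h(f^{-1}[s_0,s])\oplus h(f^{-1}[s,s_1]).$$
By repeated bisection, a nonzero class of $h(K)$ would stay nonzero over nested intervals shrinking to a point. It would then be nonzero in the direct limit, which is the group of a fibre. This is impossible.

**Third, a cheap algorithm forces $h(Z)=0$.** Suppose that an algorithm always reads fewer than $2\sum_\pi m_\pi$ coordinates. At any stage, the points of $D$ consistent with the answers form a polytope $Q$. We prove $h(Z\cap Q)=0$ by backward induction on the number of answers.

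Suppose that the algorithm stops. Then either $Z\cap Q=\varnothing$, and there is nothing to prove, or $Q\subseteq Z$. In the latter case, take a point of $Q$. Close every pair that has not been read in full, by moving an unread coordinate. The resulting point $q^*\in Q$ minimizes all the $\Gamma_{\pi,j}$ over $Q$ at once. It thus belongs to every nonempty set $Q\cap\{\Gamma_{\pi,j}=0\}$.

At least one of these convex sets is nonempty, because some class contains no fully read pair. Hence $Q\cap F$ is nonempty and star-shaped about $q^*$. Both $Q$ and $Q\cap F$ are contractible, so $h(Q)=0$.

If instead the algorithm reads another coordinate $f$, apply the second step to $f$ on $Z\cap Q$. Its fibres are covered by the induction hypothesis.

At the initial stage we obtain $h(Z)=0$, which contradicts the first step. ■

### 6.2 The Cost of One Criterion

Consider a downward path $\pi$ of $t$ aggregation nodes, with arities $k_1,\dots,k_t$, and set $m_\pi=k_1\cdots k_{t-1}$. For $l<t$, the children of its $l$-th node that are not on $\pi$ are called *side nodes*, and each receives the weight $k_{l+1}\cdots k_{t-1}$. The last node of $\pi$ receives the weight 1. These weights have two properties:

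- all children of the $l$-th node carry the same total weight, for $l<t$;
- any set of side nodes has an integer weight between $0$ and $m_\pi-1$.

**Theorem 3** *Let $I$ satisfy **NA**, **RET**, **GE**, **CRT** and **CO** on the monotone link models over $T$ and their prunings. For every leaf $i$, computing $I_i$ on these models costs at least $2m(i)$ evaluations.*

*Proof.* Let $\pi$ run from the root to the parent $p$ of $i$, so that $m:=m_\pi=m(i)$. Choose a sibling $b$ of $i$. Put the weight of each side node on one of its leaves. Put weight $1/3$ on $i$, weight $2/3$ on one leaf of $L(b)$, and weight 0 on all other leaves. Let
$$D=\{0\le\alpha_1\le\beta_1\le\dots\le\alpha_m\le\beta_m\le1\}.$$
A point of $D$ defines a monotone link model by linear interpolation of the values $\varphi(0)=0$, $\varphi(m)=1$ and
$$\varphi(j-\tfrac23)=\alpha_j,\quad\varphi(j-\tfrac13)=\beta_j\quad(1\le j\le m),\qquad\varphi(j)=\beta_j\quad(1\le j<m).$$
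Each evaluation returns one coordinate or a constant. By the choice of weights, Lemma 2 applies with $a=i$. In a context $X$ of $p$ of weight $j-1$, we have $w_X(\{i\})=\alpha_j$ and $w_X(\{b\})=\beta_j$.

Let each pair $(\alpha_j,\beta_j)$ form its own class, and let $Z=\{I_i\le1/(4m)\}$. This set is closed by **CO**.

If $\alpha_j=\beta_j$ for all $j$, then $I_i=1/(2m)$ by Lemma 2. This gives (a).

For (b), write $G_j=g_1+\dots+g_j$, and define $\iota(g)$ by $\alpha_j=G_{j-1}$ and $\beta_j=G_j$. Then $\beta_j-\alpha_j=g_j$. Moreover $i$ has zero gain in every context, so $\iota(g)\in Z$.

An algorithm for $I_i$ decides membership in $Z$, and Lemma 3 concludes. ■

### 6.3 The Cost of the Whole Explanation

The bounds of Theorem 3 cannot be added over the leaves, as Theorem 2 shows. They can be added over disjoint paths.

**Theorem 4** *Let $I$ satisfy **NA**, **RET**, **GE**, **CRT** and **CO** on all link models over $T$, monotone or not, and their prunings. Computing the influences of all leaves on these models costs at least $W(T)/k$ evaluations.*

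*Proof.* **The paths.** Call an aggregation node *terminal* if all its children are leaves. Join every other aggregation node to one child maximizing $M$. This partitions the aggregation nodes into downward paths $\pi$, each ending at a terminal node $p_\pi$. At the top of $\pi$ we have $M\le k\,m_\pi$, and $M$ at least halves at each step down. Hence $W(T)\le2k\sum_\pi m_\pi$, and it suffices to prove the bound $2\sum_\pi m_\pi$. Choose two children $a_\pi,b_\pi$ of each $p_\pi$.

**The games.** Set $v(\varnothing)=0$ and $v(N)=1$. Consider the sets $X\cup L(R)$, where $X$ is a context of $u$ and $\varnothing\ne R\subsetneq\mathrm{Ch}(u)$. Such a set determines $(u,X,R)$, because $u$ is the lowest node whose leaves it splits. We assign their values from the root down.

- If $u$ is not terminal, the value is a coordinate $\xi(u,X,|R|)$.
- If $u=p_\pi$, the value is $v(X)$, a coordinate $\alpha(\pi,X)$, a coordinate $\beta(\pi,X)$, or $v(X\cup L(u))$, according as $R\cap\{a_\pi,b_\pi\}$ is $\varnothing$, $\{a_\pi\}$, $\{b_\pi\}$ or $\{a_\pi,b_\pi\}$.

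All remaining sets have value 0. Let $D$ be the polytope on which all coordinates lie in $[0,1]$ and $\alpha(\pi,X)\le\beta(\pi,X)$. Its pairs can be closed.

With weights $\omega_i=2^i$, distinct sets have distinct sums. Linear interpolation therefore realizes each of these games as a link model, continuously in the point of $D$. Each evaluation returns one coordinate or a constant, and Lemma 2 applies to every $a_\pi$.

Put the pair $(\alpha(\pi,X),\beta(\pi,X))$ in class $(\pi,j)$ when the side nodes of $\pi$ included in $X$ have total weight $j-1$. Let
$$Z=\{I_{a_\pi}\le1/(4m(a_\pi))\text{ for all }\pi\}.$$
This set is closed by **CO**, and it satisfies (a) by the second claim of Lemma 2.

**The map $\iota$.** For $g\in\Delta$, let $G_\pi$ interpolate linearly the values $G_\pi(j)=g_{\pi,1}+\dots+g_{\pi,j}$, for $0\le j\le m_\pi$. Every side node is a leaf or the top of another path. Given a set $S$, we can therefore define scores recursively. A leaf scores 1 if it is in $S$ and 0 otherwise. The top of $\pi$ scores
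$$G_\pi\Big(\mathrm{score}(b_\pi)+\sum_{c\text{ side node of }\pi}\mathrm{weight}(c)\,\mathrm{score}(c)\Big).$$
Let $v_g(S)$ be the score of the root.

The game $v_g$ is monotone and continuous in $g$. Its local games depend only on $|R|$ at non-terminal nodes, and only on whether $b_\pi\in R$ at $p_\pi$. Reading the coordinates off $v_g$ thus gives a point $\iota(g)\in D$, whose game has the same local games as $v_g$.

At this point every $a_\pi$ has zero gain in all its contexts, so $\iota(g)\in Z$. Finally, for a pair of class $(\pi,j)$, the two sets defining $\alpha$ and $\beta$ agree outside $L(p_\pi)$ and give the top of $\pi$ the scores $G_\pi(j-1)$ and $G_\pi(j)$. These coincide when $g_{\pi,j}=0$, and then $\alpha=\beta$. This proves (b), and Lemma 3 concludes. ■

### 6.4 The Size of the Jumps

One might hope that a cheap index has only slight discontinuities. Relative to the influence of the parent node, this is not so.

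**Theorem 5** *Let $I$ satisfy **NA**, **RET**, **GE** and **CRT** on the monotone link models over $T$ and their prunings. Suppose that $I_i$ can be computed on these models with $q<\sqrt{m(i)}$ evaluations. Then for every $\varepsilon>0$ there are two such models at uniform distance less than $\varepsilon$, with $I_i=0$ in one and $I_i=1/(2m(i))$ in the other. In both, the parent of $i$ has influence $1/m(i)$.*

*Proof.* We use the models of Theorem 3, with $m=m(i)$. For $g\in\Delta$ and $z\in\{0,1\}^m$, let $U_{g,z}$ be given by $\beta_j=G_j$ and $\alpha_j=G_{j-1}+z_jg_j$. By Lemma 2, $I_i=0$ for $z=\mathbf 0$ and $I_i=1/(2m)$ for $z=\mathbf 1$.

Let $A(g)$ be the set of $j$ with $g_j>0$ such that the algorithm reads $\alpha_j$ on $U_{g,\mathbf 0}$. Define $B(g)$ in the same way from $U_{g,\mathbf 1}$. Both sets have at most $q$ elements. On $U_{g,z}$, the output is 0 whenever $z=0$ on $A(g)$, and it is $1/(2m)$ whenever $z=1$ on $B(g)$. In particular $A(g)\neq\varnothing$.

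Triangulate $\Delta$ with cells of $\ell_1$-diameter less than $\varepsilon$. Send each vertex $g$ to the uniform distribution on $A(g)$, and extend affinely on each cell. This map sends every face of $\Delta$ into itself, so it has degree one and is onto. Hence the uniform distribution on $\{1,\dots,m\}$ is a mixture, with weights $\lambda_s$, of the uniform distributions on sets $A(g^s)$, where the $g^s$ are the vertices of one cell.

Let $B=B(g^1)$. If $B$ met every $A(g^s)$, we would have
$$\frac qm\ge\frac{|B|}m=\sum_s\lambda_s\frac{|B\cap A(g^s)|}{|A(g^s)|}\ge\frac1q,$$
contrary to $q^2<m$. So some $A(g^s)$ is disjoint from $B$. Take $z=0$ on $A(g^s)$ and $z=1$ on $B$. The models $U_{g^s,z}$ and $U_{g^1,z}$ have the required influences, and their uniform distance is at most $\|g^s-g^1\|_1<\varepsilon$. ■

## 7 What Are the Answers to Q1, Q2 and Q3?

Table 1 collects the results for binary trees. On such a tree, $I_c^{\mathrm{EOw}}$ is the average gain of $c$ over all its contexts. The whole vector $I^{\mathrm{EOw}}$ therefore depends linearly on exactly $2+2\sum_u2^{\mathrm{depth}(u)}$ values of $v$, the sum being over aggregation nodes. On arbitrary models, all of them must be read.

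| Binary tree with $n$ leaves | $I^{\mathrm{lin}}$ | Best continuous index | $I^{\mathrm{EOw}}$ |
|---|---|---|---|
| Balanced, one leaf | $2\log_2n+2$ | between $n$ and $2n$ | $2n$ |
| Balanced, all nodes | $2n$ | $\Theta(n\log n)$ | $(2n^2+4)/3$ |
| Comb, all nodes | $2n$ | between $2^{n-1}$ and $2^n$ | $2^n$ |

Table 1: Numbers of evaluations, with $n$ a power of 2 for balanced trees. The lower bounds for continuous indices in the first and third rows already hold on monotone models.

**Case of Q1.** For bounded arity, the five axioms allow a linear cost. On the comb of Ex. 1, the cost becomes exponential as soon as continuity is required. Additivity then adds at most a factor 2.

**Case of Q2.** For bounded arity, the optimal cost is $\Theta(m(i))$. The count $C(i,T)$ is within a factor 2 of the optimum on binary trees, but it can be far from it on wider ones. For a leaf below four nodes of arity 6, $C(i,T)=2\,097\,152$. The optimum lies between $432$ (Theorem 3) and $16\,060$ (the left side of (3)).

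**Case of Q3.** For bounded arity and arbitrary aggregation functions, the optimal cost is $\Theta(W(T))$. On a balanced binary tree, $W(T)=n\log_2n$. Continuity then costs a factor of order $\log n$ over $I^{\mathrm{lin}}$, and $I^{\mathrm{EOw}}$ pays a further factor of order $n/\log n$.

## 8 Conclusion and Perspectives

For trees of bounded arity, we have determined up to a constant factor how many evaluations a continuous influence index needs, both for one criterion and for the whole explanation. The exponential dependence on depth is already forced by continuity and four of the five other axioms. The quadratic cost on balanced binary trees can be avoided by giving up additivity.

These results have limits. They concern exact computation from evaluations of the model, and do not exclude good approximations: the jump in Theorem 5 is half of the parent's influence, but only $1/(2m(i))$ of the total. The hard models are not Choquet integrals, so the lower bounds do not apply to methods designed for that class alone.

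We leave three questions open. Does Theorem 4 hold on monotone models? What is the exact dependence on the arity? Can the cost $O(W(T))$ be reached by a continuous index that also reproduces all the closed forms of $I^{\mathrm{EOw}}$?
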